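\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Maximum-Profit Routing with Variable Supply: A Simple $5.5$-Approximation for a Fixed Fleet and Horizon, and Hardness for Large Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS), with $n$ sites, $m$ vehicles, integer production rates and integer time windows in $[0,T]$.
Armaselu \cite{A20} states an $O(\log T)$-approximation in $O((n/\epsilon^2)^{11})$ time for constant $T$.
We show that this statement, with $m$ part of the input, implies $\mathrm{P}=\mathrm{NP}$, and we give a short proof of a corrected version.
For vehicles that start at time $0$ and may wait, we obtain the ratio $5.5$ in $n^{O(mT)}$ exact arithmetic operations.
This improves the stated ratio for every $T\ge2$, but the running time is polynomial only for constant $m$ and $T$.
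For arbitrary $m$ we obtain the ratio $O(T)$ in $n^{O(T)}$ operations.
\end{abstract}

\section{Introduction}

This paper concerns the following problem, called MPRP-VS \cite{A20}.
There are $n$ sites and a depot in the euclidean plane.
Site $s_i$ has an integer production rate $\rho_i$ and a time window $[e_i,l_i]\subseteq[0,T]$ with integer endpoints.
A vehicle that visits it at time $t\in[e_i,l_i]$ collects $q_i(t)=\rho_i(t-e_i)$.
We must choose site-disjoint tours from the depot for $m$ unit-speed vehicles of capacity $Q$.
The objective is the \textit{profit}: the quantity collected minus the distance travelled.

In \cite{A20}, the horizon $T$ is a constant, the supplies $q_i(l_i)$ are within a constant factor $\alpha$ of each other, and $Q$ is an integer smaller than $\sum_i q_i(l_i)$.
The main theorem there, which we call \textit{the Claim}, asserts that the ratio
\[
8\ln2\,\log_2T\,(1+\epsilon)\Bigl(1+\frac1{1+\sqrt m}\Bigr)^2
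\]
can be achieved in $O((n/\epsilon^2)^{11})$ time.

\subsection{Related work}

Armaselu and Daescu \cite{AD} introduced the fixed-supply problem.
They assume that travel costs are small compared with supplies.
This assumption is absent from \cite{A20}, and our hard instances do not satisfy it.
Lower bounds on the approximation ratio are left open in \cite{A20,A21}.

Blum et al.\ \cite{Blum} introduced the min-excess path problem, and their algorithm for it is the only outside result used by our algorithms.
Bansal et al.\ \cite{Bansal} derived a $3$-approximation for orienteering from it by cutting a path into three pieces.
Our Lemma 2 is their argument, with rounding and truncation added.
Chekuri and Kumar \cite{CK} combined enumeration with greedy selection to maximize reward when the number of distinct time windows is constant.
Theirs is the closest algorithm to ours, and the charging in our Lemma 4 is the standard one from \cite{CK,FNW}.

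Feigenbaum et al.\ \cite{FPS} showed that reward minus cost is hard to approximate for trees in graphs.
A recent preprint \cite{OTW} gives hardness of constant-factor approximation for orienteering with time windows in ultrametrics.
To address the Claim we need hardness in the plane with constant $T$.
We derive it from the theorem of Hazan et al.\ \cite{HSS} on multidimensional matching, using standard encodings of matchings and cliques as sums of integers (see \cite{Karp,DF}).

\subsection{Challenges}

First, approximating the reward does not approximate the profit.
The proof of Lemma 3 in \cite{A20} uses an inequality of the form $R/\gamma-C\ge(R-C)/\gamma$, which fails whenever $\gamma>1$ and $C>0$.

Second, a route may visit many sites just after they open.
Such a route is too long to enumerate, its reward need not dominate its cost, and rounding its visiting times may erase the reward.
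We remove all three difficulties with one observation: these early visits can be postponed together, and then fewer sites yield the same reward.

\subsection{Our contributions}

We do not prove the Claim as stated, because it implies $\mathrm{P}=\mathrm{NP}$.
In the model of Section \ref{s:prelim}, we prove the following.

\begin{itemize}
\item The ratio $5.5$ is achievable in $n^{O(mT)}$ time (Theorem 5).
Hence, for constant $m$ and constant $T\ge2$, the ratio in the Claim is achievable in polynomial time, although with an exponent much larger than $11$.
The proof needs no pair decomposition, subset-sum solver, time-window algorithm or bound on $\alpha$.
\item For arbitrary $m$, the ratio $138T$ is achievable in $n^{O(T)}$ time (Corollary 6).
\item When $m$ is part of the input and $T$ is a large even constant, approximation within $\Omega(T/\ln T)$ is NP-hard (Theorem 8).
\item Even for $m=1$, the Claim would find cliques of every fixed size in $N$-vertex graphs in $O(N^{22})$ operations (Theorem 9).
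\end{itemize}

Section \ref{s:prelim} fixes the model.
Section \ref{s:one} proves two lemmas about a single route, and Section \ref{s:general} gives the algorithm.
The lower bounds are in Section \ref{s:lower}, and Section \ref{s:concl} lists open questions.

\section{Preliminaries}
\label{s:prelim}

Write $|xy|$ for the distance between $x$ and $y$, and $D$ for the depot.
We discard sites that supply nothing, so $\rho_i\ge1$ and $l_i\ge e_i+1$.

A \textit{route} $r$ is a possibly empty sequence of distinct sites, with visiting times $t_i\in[e_i,l_i]$, such that
\begin{itemize}
\item $t_i\ge|Ds_i|$ for the first site, and $t_j-t_i\ge|s_is_j|$ when $s_j$ follows $s_i$;
\item the \textit{reward} $R(r)=\sum_{s_i\in r}q_i(t_i)$ is at most $Q$.
\end{itemize}
Its \textit{cost} is the length of its closed tour through $D$, and its profit is its reward minus its cost.
For a set or sequence $F$ of sites, $\rho(F)$ denotes the sum of their rates.

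This is Formulation 1 of \cite{A20}, with three clarifications.
The travel constraint is printed there with the opposite sign, contrary to the unit speed.
Vehicles may stay unused.
Finally, no vehicle leaves the depot before time $0$.
Section \ref{ss:conv} shows that the Claim implies $\mathrm{P}=\mathrm{NP}$ without the last two conventions as well.

The running times of our algorithms count exact arithmetic operations on distances.
Our reductions produce rational coordinates of polynomial bit length, and $\mathrm{P}=\mathrm{NP}$ refers to the usual bit model.

We use three elementary facts.

\textbf{(F1)} Deleting sites from a route, and keeping the other visiting times, gives a route of no larger cost. This is the triangle inequality.

\textbf{(F2)} Every route costs at most $2T$. Indeed, the last site is reached by time $T$, and the way back is no longer than the way out.

\textbf{(F3)} For a given sequence of sites, optimal visiting times can be found, or infeasibility detected, in linear time.
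Ignoring capacity, a forward scan gives the earliest valid times and a backward scan gives the latest ones, if valid times exist.
These two schedules minimize and maximize the reward, and their convex combinations attain all rewards in between.
We take the largest such reward not exceeding $Q$, if there is one.

\section{One-vehicle case}
\label{s:one}

Call a route $r$ \textit{reduced} if it has at most one site or if $\rho(r)\le6R(r)$.

\medskip
\textbf{Lemma 1}. Every route can be turned, in polynomial time, into a reduced route on a subset of its sites, with the same reward and no larger cost.

\textbf{Proof}. Suppose that $r$ has reward $R$ and is not reduced.
The sites with $t_i\ge e_i+\frac12$ have total rate at most $2R$, so the set $F$ of the other sites has $\rho(F)>4R$.
If $F$ contains all sites of $r$, remove from $F$ a site of smallest rate.
In either case $F$ is now a proper subset with $\rho(F)>2R$.

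Keep only the sites of $F$, and postpone all their visits by the same amount $x\in[0,\frac12]$.
The windows are respected, since $t_i+x<e_i+1\le l_i$.
The reward is linear in $x$, is at most $R$ at $x=0$, and exceeds $R$ at $x=\frac12$.
Choose $x$ so that it equals $R$.
The new route has fewer sites, so repeating this step at most $n$ times gives a reduced route. \qed

\medskip
A \textit{path} is a sequence of distinct sites, without visiting times.
The \textit{excess} of a path from $a$ to $b$ is its length minus $|ab|$.
We use the following result of Blum et al.\ \cite{Blum}, who obtain it even with $2+\epsilon$ in place of $3$.

\begin{quote}
Suppose we are given points in a metric space with polynomially bounded positive integer prizes, two of the points $a,b$, and an attainable quota.
In polynomial time one can find a path from $a$ to $b$ whose total prize meets the quota and whose excess is at most $3$ times the least excess of such a path.
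\end{quote}

\textbf{Lemma 2}. Given a set $U$ of sites with positive weights $w$, one can compute in polynomial time a list $\mathcal L(U,w)$ of paths in $U$ that contains all paths with at most one site and has the following property.
Let $X$ be a path in $U$ from $u$ to $v$, each of whose sites weighs less than $w(X)/4$.
Then some listed path $Y$ satisfies
\[
w(X)/4\le w(Y)\le w(X)/2,
\]
and the walk from $u$ through $Y$ to $v$ is no longer than $X$.

\textbf{Proof}. For each weight $M$ that occurs, keep the sites of weight at most $M$ and give them the prizes $\pi_i=\lceil3nw_i/M\rceil\le3n$.
Run the above algorithm for all endpoints and all attainable integer quotas.
List all prefixes of the returned paths, and all paths with at most one site.

Given $X$, take $M<w(X)/4$ to be its largest weight.
Rounding adds less than $1$ to each prize, so a path of prize at least $\pi(X)/3$ has weight at least $w(X)/3-M/3\ge w(X)/4$.

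Cut $X$ at the first sites where its accumulated prize reaches $\pi(X)/3$ and $2\pi(X)/3$.
With the cut sites counted on both sides, each of the three pieces has prize at least $\pi(X)/3$.
Let the piece of least excess $x$ run from $a$ to $b$.
Then $X$ has length at least $|ua|+|ab|+|bv|+3x$.
For the endpoints $a,b$ and the quota $\lceil\pi(X)/3\rceil$, the returned path $Z$ has length at most $|ab|+3x$.
So the walk from $u$ through $Z$ to $v$ is no longer than $X$.

Let $Y$ be the shortest prefix of $Z$ of weight at least $w(X)/4$.
Then $w(Y)\le w(X)/4+M\le w(X)/2$, and replacing $Z$ by $Y$ does not lengthen the walk. \qed

\section{General case}
\label{s:general}

Put $\delta=1/1000$ and $K=T/\delta$.
Divide $(0,T]$ into $K$ \textit{slots} $(\tau,\tau+\delta]$, where $\tau=0,\delta,\dots,T-\delta$.
Site $s_i$ is \textit{open} in slot $\tau$ if $e_i<\tau<l_i$, and its \textit{weight} there is $w_\tau(i)=q_i(\tau)$.
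In this case the slot lies inside the window of $s_i$, and $\tau-e_i\ge\delta$ gives
\begin{equation}\label{e:slot}
w_\tau(i)\le q_i(t)\le2w_\tau(i)\qquad\text{for all }t\in(\tau,\tau+\delta].
\end{equation}

The algorithm branches over all choices in the following steps and returns the most profitable outcome.

\begin{enumerate}
\item Choose some of the vehicles, and choose for them disjoint sequences of at most $K$ sites each.
\item Go through the slots $\tau$ \textit{from last to first}.
In each slot, take the remaining vehicles in turn.
For each one, let $U$ be the set of open sites not chosen so far, choose a path from $\mathcal L(U,w_\tau)$, and put it at the front of the vehicle's sequence.
\item Compute optimal visiting times by (F3), discarding the branch if some sequence is infeasible.
\end{enumerate}

A branch consists of $O(mK)$ choices with $n^{O(1)}$ options each, so the running time is $n^{O(mT)}$.
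It remains to exhibit one good branch.

\subsection{Choosing a branch}

By Lemma 1, there is an optimal solution whose routes are reduced. Fix one, with visiting times $t_i$.
Call its routes with more than $K$ sites \textit{long}, and copy all its other routes in Step 1.

Call a site of a long route \textit{useful} if $t_i>e_i+\delta$.
A useful site is open in the slot containing $t_i$; let $w_i^*$ be its weight there.

When Step 2 reaches slot $\tau$ and the vehicle of a long route $r$, let $X$ be the path formed by the useful sites that $r$ visits in this slot and that have not been chosen so far.
We choose the following listed path $Y$.
\begin{itemize}
\item If $X$ is empty, so is $Y$.
\item If a site of $X$ weighs at least $w_\tau(X)/4$, then $Y$ consists of one such site.
\item Otherwise, $Y$ is the path given by Lemma 2.
\end{itemize}
In all cases $w_\tau(X)\le4w_\tau(Y)$.
Let $W$ be the sum of $w_\tau(Y)$ over all these choices, and let $W^*$ be the sum of $w_i^*$ over all useful sites.

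\medskip
\textbf{Lemma 3}. The sequences built in Step 2 can be timed so that they are routes with total reward at least $W$.

\textbf{Proof}. Consider a long route $r$.
By (F1), its vehicle can follow just its paths $X$, at the original times.
If $Y$ is a single site chosen by the second rule, the vehicle follows $X$ and collects only there.
If $Y$ comes from Lemma 2, the vehicle leaves the first point of $X$ at the original time, collects along $Y$, and reaches the last point of $X$ no later than before.
It waits there if necessary.
Points where nothing is collected can then be skipped.

Every site of $Y$ is visited within the slot, so its window is respected and it yields at least its weight.
Moreover, $Y$ yields no more than $X$ originally did.
This is clear for the second rule.
For the third, \eqref{e:slot} shows that $Y$ yields at most $2w_\tau(Y)\le w_\tau(X)$, while $X$ yielded at least $w_\tau(X)$.
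Hence the capacity is respected. \qed

\medskip
\textbf{Lemma 4}. $W^*\le5W$.

\textbf{Proof}. The useful sites that appear in the paths $X$ contribute at most $4W$ to $W^*$.
Any other useful site $s_i$ had already been chosen when its turn came.
This happened in Step 2, because the optimal routes are disjoint.
Slots are processed backwards, so $s_i$ was chosen in its own slot or a later one, where its weight is at least $w_i^*$.
These sites therefore contribute at most $W$. \qed

\subsection{Analysis}

Let $R^*$ be the total reward of the long routes.
Each long route satisfies
\[
K<\rho(r)\le6R(r).
\]
This bounds both the rounding error and the travel cost.

A useful site has $q_i(t_i)\le w_i^*+\delta\rho_i$, and any other site of a long route has $q_i(t_i)\le\delta\rho_i$.
Thus $W^*\ge(1-6\delta)R^*$.
By (F2), the route that replaces a long route $r$ costs at most $2T=2\delta K\le12\delta R(r)$.
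By Lemmas 3 and 4, the new routes have total profit at least
\[
\frac{1-6\delta}{5}R^*-12\delta R^*=0.1868\,R^*\ge\frac{R^*}{5.5}.
\]
The long routes had profit at most $R^*$, and the copied routes lose nothing.
We have proved the following.

\medskip
\textbf{Theorem 5}. MPRP-VS, as defined in Section \ref{s:prelim}, can be approximated within $5.5$ in $n^{O(mT)}$ time.

\medskip
Since $5.5<8\ln2$, this ratio is smaller than the one in the Claim for all $T\ge2$, $m\ge1$ and $\epsilon>0$.
For large fleets we can trade the ratio for time.

\medskip
\textbf{Corollary 6}. For arbitrary $m$, the same problem can be approximated within $138T$ in $n^{O(T)}$ time.

\textbf{Proof}. We may assume $m\le n$.
For each vehicle in turn, apply Theorem 5 with one vehicle to the unused sites, and reduce the resulting route by Lemma 1.
Let $r$ be the first route obtained, and let $p\ge0$ be its profit.
Every route has profit at most $5.5p$.

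Take an optimal solution and drop one of its routes, losing at most $5.5p$.
If $r$ has at most $24T$ sites, also drop all routes that share a site with $r$, losing at most $132Tp$.
Otherwise $24T<\rho(r)\le6R(r)$, so $p\ge R(r)-2T\ge R(r)/2$.
In that case, delete the sites of $r$ from the other routes.
By (F1), this loses at most $T\rho(r)\le12Tp$.

Either way, the optimum for $m-1$ vehicles on the sites outside $r$ is at most $138Tp$ below the original optimum.
Induction on $m$ completes the proof. \qed

\section{Lower bounds}
\label{s:lower}

\subsection{Encoding a sum by a route}

We place the sites along a very flat zigzag.
A profitable route has to select one number from each of $k$ sets.
The last deadline forces their sum to be at most a target $B$, and positive profit forces it to be at least $B$.

\medskip
\textbf{Lemma 7}. Let $k\ge3$ be odd, let $B,m\ge1$ be integers, and let $A_1,\dots,A_k\subseteq\{0,\dots,B\}$.
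In time polynomial in $k$, $m$, $\log B$ and $\sum_j|A_j|$, one can construct a number $g>0$ and an instance with $m$ vehicles and $T=k+1$, as follows.
The instance has one site $(j,a)$ for each $j$ and each $a\in A_j$, and $m+1$ further sites called \textit{terminals}.
A sequence of sites can be timed to give a route of positive profit if and only if it consists of $(1,a_1),\dots,(k,a_k)$ followed by a terminal, with $\sum_ja_j=B$.
In that case its best profit lies in $[g,2g]$.

\textbf{Proof}. Let $h=(TBm)^{-c_1}$ for a sufficiently large absolute integer constant $c_1$.
We write $O_*(h^p)$ for a quantity of absolute value at most $(TBm)^{c_0}h^p$, where $c_0$ is an absolute constant independent of $c_1$.
Thus $O_*(h^{p+1})$ is negligible compared with $h^p$.
Put
\[
Q=2T,\qquad g=\frac{h^7}{3},\qquad\sigma=\frac{2Th^6+(B-\frac12)h^7}{k}.
\]
The depot is at $(0,h^3)$.
For $1\le j\le k$, \textit{layer} $j$ consists of the sites $(j,a)$, with rate $1$, at the points
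\[
\bigl(j-2jh^6-\sigma+ah^7,\ (-1)^j(h^3+ah^5)\bigr).
\]
Layer $T$ consists of the terminals, with rate $T+1$, at the points
\[
\bigl(T-2Th^6-(4B+2)h^8,\ h^3+4Tzh^6\bigr),\qquad z=0,\dots,m.
\]
For $1\le j\le T$, every site of layer $j$ has the window $[j-1,j]$.

A site of layer $j$ has abscissa at least $j-3Th^6$, so it can only be visited during $[j-3Th^6,j]$.
Two sites of one layer are at least $4Th^6$ apart.
Hence a route visits at most one site per layer, in increasing order of layers.
Its reward is at most $k+T+1=Q$, so the capacity imposes no restriction.

A route ending in layer $j\le k$ earns at most $j$ and costs at least $2j-6Th^6$.
A route that reaches a terminal but skips a layer earns at most $2T-1$ and costs at least $2T-6Th^6$.
Both have negative profit.

It remains to consider $(1,a_1),\dots,(k,a_k)$ followed by a terminal.
Put $\Sigma=\sum_{j=1}^ka_j$ and $a_0=a_T=0$.
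For $1\le j\le T$, the leg that enters layer $j$ has horizontal and vertical extents
\[
H_j=1+O_*(h^6),\qquad V_j=2h^3+(a_{j-1}+a_j)h^5+O_*(h^6).
\]
For $j=T$ this uses that $k$ is odd. The length of the leg is
\[
H_j+\frac{V_j^2}{2H_j}+O(V_j^4)=H_j+2h^6+2(a_{j-1}+a_j)h^8+O_*(h^9).
\]
The sum $H_1+\dots+H_j$ is the abscissa of the site in layer $j$.
So the distance $\lambda_j$ travelled up to that site is
\begin{align*}
\lambda_j&=j-\sigma+a_jh^7+O_*(h^8)\qquad(1\le j\le k),\\
\lambda_T&=T+\bigl(4(\Sigma-B)-2\bigr)h^8+O_*(h^9).
\end{align*}

If $\Sigma>B$, then $\lambda_T>T$ and the last deadline is missed.
If $\Sigma\le B$, then the times $\lambda_j$ are feasible, because $\sigma\ge2h^6$ and $\lambda_T<T$.
In any feasible timing, layer $j$ is visited at most $T-\lambda_T=O_*(h^8)$ after time $\lambda_j$.
The reward is therefore
\[
2T-k\sigma+\Sigma h^7+O_*(h^8).
\]
The return leg has length $T-2Th^6+O_*(h^8)$, so the cost is $2T-2Th^6+O_*(h^8)$.
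By the choice of $\sigma$, the profit equals
\[
\bigl(\Sigma-B+\tfrac12\bigr)h^7+O_*(h^8).
\]
This is negative if $\Sigma<B$, and it lies in $[g,2g]$ if $\Sigma=B$. \qed

\medskip
For constant $T$, these instances meet all the standing assumptions of \cite{A20}.
The windows, rates and capacity are integers, we may take $\alpha=T+1$, and two terminals already supply more than $Q$.

\subsection{Analysis}

In $d$-dimensional matching, we are given disjoint vertex classes $V_1,\dots,V_d$ and a set $E$ of edges, each containing one vertex from every class.
We seek a largest set of disjoint edges.
Hazan et al.\ \cite{HSS} proved that there is a constant $c'>0$ such that, for every sufficiently large fixed $d$, a polynomial-time $(c'd/\ln d)$-approximation implies $\mathrm{P}=\mathrm{NP}$.

\medskip
\textbf{Theorem 8}. There is a constant $c>0$ such that, for every sufficiently large even constant $T$, a polynomial-time $(cT/\ln T)$-approximation for MPRP-VS with $m$ part of the input implies $\mathrm{P}=\mathrm{NP}$.
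In particular, the Claim implies $\mathrm{P}=\mathrm{NP}$.

\textbf{Proof}. Take a matching instance with $d=T-2$, vertices $1,\dots,N$ and optimum $\nu$.
Apply Lemma 7 with $k=d+1$, $m=|E|$, $B=2^{N+1}$ and
\[
A_j=\{2^v:v\in V_j\}\quad(j\le d),\qquad A_k=\Bigl\{B-\sum_{v\in f}2^v:f\in E\Bigr\}.
\]
By uniqueness of binary expansions, a selection sums to $B$ exactly when the selected vertices form the selected edge.
So every matching gives equally many disjoint profitable routes, and conversely.

The optimal profit is thus at least $g\nu$.
Each route has profit at most $2g$, so a $\beta$-approximate solution gives a matching of size at least $\nu/(2\beta)$.
The first assertion now follows from \cite{HSS}.
With $\epsilon=1$, the ratio in the Claim is at most $36\ln T$, which is less than $cT/\ln T$ for a large constant $T$. \qed

\medskip
Lee et al.\ \cite{LST} exclude a polynomial-time $(d/13)$-approximation for $d$-dimensional matching, for large fixed $d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
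By the same reduction, the ratio in Corollary 6 is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The next result concerns the exponent of the running time.

\medskip
\textbf{Theorem 9}. Given a graph on $N$ vertices and $2\le d\le N$, one can construct in polynomial time a one-vehicle instance with $T=O(d^2)$ and $O(d^2N^2)$ sites whose optimum is positive if and only if the graph has a clique of size $d$.

\textbf{Proof}. Number the vertices $1,\dots,N$.
We use integers in base $2N+1$, with one digit for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,d\}$.
Unspecified digits are $0$.

For each $i$, form a set with one number per vertex $v$, having the digit $v$ in all positions $(i,j)$.
For each $i<j$, form a set with one number per ordered pair $(u,v)$ of adjacent vertices, having the digits $N+1-u$ at $(i,j)$ and $N+1-v$ at $(j,i)$.
Append the set $\{0\}$ if needed to make the number of sets odd.
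Let all digits of $B$ equal $N+1$.

When one number is selected from each set, every position receives two nonzero digits, each at most $N$, so there are no carries.
Hence the sum $B$ is attainable exactly when there are $d$ pairwise adjacent vertices.
Now apply Lemma 7 with $m=1$. \qed

\medskip
An algorithm with any finite ratio returns a profitable route whenever one exists.
Since Clique is W[1]-hard \cite{DF}, such an algorithm cannot run in $f(T)$ times a fixed polynomial in the input length, for a computable $f$, unless $\mathrm{FPT}=\mathrm{W}[1]$.
Concretely, the Claim for $m=1$ would find cliques of any fixed size in $O(N^{22})$ operations.

\subsection{Other conventions}
\label{ss:conv}

Theorems 8 and 9 still hold if waiting is forbidden, because the times $\lambda_j$ involve no waiting.
They also hold if partial pick-ups are allowed, because the capacity is never a restriction in Lemma 7.
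If every vehicle must be used, run the reduction of Theorem 8 for each $m\le|E|$; the argument applies at $m=\nu$.

If vehicles may leave the depot arbitrarily early, then any finite ratio is NP-hard, already for $m=1$ and $T=2$.
Indeed, it is NP-complete to decide whether a connected induced subgraph of the integer grid has a Hamiltonian path \cite{IPS} (see \cite{SD} for a similar use of this fact).
Scale such a graph on $n\ge2$ vertices by $1/n$, so that its diameter is less than $1$.
Make each vertex a site with window $[0,2]$ and rate $20n$, and let
\[
Q=20n\sum_{j=0}^{n-1}\Bigl(2-\frac jn\Bigr).
\]
A Hamiltonian path that ends at time $2$ collects exactly $Q$.
Any other sequence omits a site or has a leg of length at least $\sqrt2/n$, so it collects less than $Q-8$.
Place the depot at distance $Q/2-2$ from one of the sites.
A route along a Hamiltonian path then costs less than $Q-1$, while every nonempty route costs more than $Q-6$.
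So the optimum is positive exactly when a Hamiltonian path exists.

\section{Conclusions and Future Work}
\label{s:concl}

The main theorem of \cite{A20} cannot hold for arbitrary fleets unless $\mathrm{P}=\mathrm{NP}$.
For a fixed fleet and horizon, with vehicles that start at time $0$ and may wait, postponing early visits leads to a polynomial-time $5.5$-approximation.

Two questions remain.
Is there an approximation scheme in the plane for fixed $m$ and $T$?
Do the ratio and running time in the Claim become attainable under the small-cost assumption of \cite{AD}?

\end{document}
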